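# Classification of Twisted Quantum Double States by Their Restricted Boltzmann Machine Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted Boltzmann machines (RBMs) describe several topologically ordered states exactly, and it is natural to ask where these constructions end. Here we classify the ground states of twisted quantum doubles on $n$ spins, for every finite group $G$ and every twist $\omega$. (1) An RBM of bounded fan-in exists if and only if $\omega$ vanishes on the nilpotent residual of $G$. Otherwise some hidden neuron needs fan-in $n^{c}$, whatever the weights and the number of neurons. (2) With discrete couplings, an RBM of polynomial size exists if and only if $\omega$ vanishes on the nilpotent residual of the commutator subgroup. Otherwise $\exp(n^{c})$ neurons are needed. The smallest group with such a hard twist is $S_4$. Both lower bounds are unconditional. We also show that no state in the doubled Fibonacci phase, in any local basis, is represented exactly by a Boltzmann machine with floating-point or cyclotomic parameters.

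*Introduction.—* Neural networks have become a standard ansatz for quantum many-body wave functions, beginning with the restricted Boltzmann machine (RBM) [1]. For tensor networks, entanglement indicates which states have a compact description. For the RBM we have no comparable physical criterion.

Some general limitations are known. Certain states have no efficient RBM unless the polynomial hierarchy collapses [2]. Communication complexity gives lower bounds for classical machines with bounded weights [3,4]. RBMs of bounded connectivity correspond to low-order expansions of the logarithm of the wave function [5]. None of these results says which topological states are representable.

On the constructive side, the toric code is a short-range RBM [6]. Lu, Gao and Duan [7] used the XS-stabilizer formalism [8] to represent the double semion model and the twisted quantum doubles of $\mathbb Z_2^r$, some of which have non-abelian anyons. They asked which states RBMs represent efficiently, and whether the doubled Fibonacci model is among them. Later work treated arbitrary ground states of abelian quantum doubles, leaving non-abelian groups open [9], and developed further stabilizer descriptions of twisted doubles [10].

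In this paper we treat all twisted quantum doubles [11,12]. We find that the cost of an RBM is decided by the restriction of the twist to three nested subgroups. We then give an obstruction for the Fibonacci model that holds throughout its phase.

Our constructions use the expansion of products in $p$-groups that underlies the theory of programs over groups [13]. Our lower bounds use probability distributions with negative weights, like the "designs" of algebraic proof complexity [14]. The main new tool is a refinement of the lattice that hides the gauge field from any single local observer. The Fibonacci argument builds on the use of Galois conjugation in Refs. [15,16].

*RBM state.—* An RBM with visible neurons $v_i\in\{0,1\}$ and $m$ hidden neurons has the wave function

$$
\Psi_{\rm RBM}(\mathbf v)=e^{\sum_i a_iv_i}\prod_{j=1}^m\left(1+e^{\theta_j}\right),\qquad \theta_j=b_j+\sum_iW_{ij}v_i, \tag{1}
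$$

with complex parameters. A representation is *exact* if it is proportional to the target state. The *fan-in* of a hidden neuron is its number of nonzero couplings $W_{ij}$.

We call an RBM *$M$-discrete* if all couplings lie in $(2\pi i/M)\mathbb Z$, and every root of unity in the field $\mathbb Q(e^{2\pi i/M},e^{b_1},\dots,e^{b_m})$ has order dividing $M$. The second condition is mild. It holds for a suitable constant $M$ when the biases come from a fixed finite list. It also holds when $4\mid M$ and all $e^{b_j}\in\mathbb Q(i)$. The parity, graph-state and three-body gadgets of Ref. [7] are discrete. Discreteness places no limit on range or fan-in.

*Twisted quantum double state.—* Let $\Lambda$ be a triangulation of the unit sphere with $n$ edges, bounded vertex degree and faces of diameter $O(n^{-1/2})$. Each edge carries a label $g_{xy}=g_{yx}^{-1}$ in a finite group $G$. We store it in $|G|$ visible neurons using the unary representation of Ref. [7].

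A configuration is *flat* if $g_{xy}g_{yz}=g_{xz}$ on every face. In that case $g_{xy}=h_x^{-1}h_y$ for *potentials* $h_x\in G$, which are unique up to a common left factor.

The twist is a class in $H^3(G,U(1))=H^3(G,\mathbb Q/\mathbb Z)$. We represent it by a normalized, left-invariant cocycle $\omega:G^4\to\mathbb Q/\mathbb Z$. The unique ground state [11,12] vanishes on non-flat configurations, and on flat ones it is

$$
\Psi_\omega(g)=e^{2\pi iF(g)},\qquad F(g)=\sum_{\Delta=(x<y<z)}s_\Delta\,\omega(1,h_x,h_y,h_z). \tag{2}
$$

Here the vertices are ordered, and $s_\Delta=\pm1$ is the orientation of the face $\Delta$. Another representative of the class only multiplies $\Psi_\omega$ by one factor per face.

Write $G'$ for the commutator subgroup. The *nilpotent residual* $\gamma_\infty(H)$ of a finite group $H$ is its smallest normal subgroup with nilpotent quotient. Our classification uses the chain $G\supseteq\gamma_\infty(G)\supseteq\gamma_\infty(G')$ and is summarized below.

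| Subgroup | If $\omega$ restricts to zero on it | If not |
|---|---|---|
| $G$ | short-range RBM | range comparable to the system size |
| $\gamma_\infty(G)$ | polynomial size and bounded fan-in | fan-in at least $n^c$ |
| $\gamma_\infty(G')$ | polynomial size | discrete RBMs need $m\ge\exp(n^c)$ |

Throughout, $G$ and $\omega$ are fixed, $n$ is sufficiently large, and $c>0$ is an absolute constant. The first row is elementary (Appendix B). It is related to Hastings's intrinsic sign problem for the double semion model [17]. The other two rows are our main results.

*RBM representation with bounded fan-in.—* The twisted doubles of Ref. [7] have cubic phases, so each hidden neuron needs only a few connections. We determine exactly when this is possible.

**Theorem 1.**

*(a) If $\omega$ restricts to zero on $\gamma_\infty(G)$, then $\Psi_\omega$ has an exact $M$-discrete RBM with constant $M$, bounded fan-in and $m=\mathrm{poly}(n)$.*

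*(b) Otherwise, every exact RBM for $\Psi_\omega$ has a hidden neuron of fan-in at least $n^c$. Moreover, for each $k$ there is $\varepsilon>0$ such that, for all large $n$, every RBM of fan-in at most $k$ has fidelity at most $1-\varepsilon$ with $\Psi_\omega$.*

Part (b) allows arbitrary complex parameters and any number of hidden neurons. Its proof uses only the product form of Eq. (1), so it also covers many-body Jastrow states and other activation functions.

For part (a), the potentials in Eq. (2) are products along long paths. The hypothesis lets us evaluate these products in $p$-groups, where they expand into terms with boundedly many variables (Appendix A).

Part (b) cannot be read off from a single cut. If the potentials are normalized at a point of a closed curve, Eq. (2) factorizes into a function of the inside and a function of the outside. We therefore argue across length scales. We refine the lattice and average over the fine labels with signed weights, chosen so that every single fine face appears to carry the trivial field. A neuron then learns about the coarse field only where at least two of its inputs lie close together. Each coarse-graining step thus halves the fan-in. At the end the lattice is a tetrahedron, and the representation has become a proof that the twist is a coboundary (Appendix B).

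*RBM representation with polynomially many neurons.—* One neuron of large fan-in can read an abelian Wilson line of any length. This enlarges the class of representable twists by exactly one abelian layer.

**Theorem 2.**

*(a) If $\omega$ restricts to zero on $\gamma_\infty(G')$, then $\Psi_\omega$ has an exact $M$-discrete RBM with constant $M$ and $m=\mathrm{poly}(n)$.*

*(b) Otherwise, every exact $M$-discrete RBM for $\Psi_\omega$ with $M\le n^c$ has $m\ge\exp(n^c)$. This remains true if the machine is supplemented by any number of neurons with arbitrary parameters and fan-in at most $n^c$.*

To prove (b), we apply signed combinations of local gauge transformations at random places. They remove every contribution that breaks gauge invariance at many vertices. What survives is built from abelian Wilson lines and few-body terms. Abelian Wilson lines are trivial on $G'$, so the obstruction behind Theorem 1 applies (Appendix C).

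*Examples.—*

- If $G$ is nilpotent, every twist has an efficient RBM of bounded fan-in. This contains the case $\mathbb Z_2^r$ of Ref. [7].
- For $G=S_3$ we have $\gamma_\infty(G)=\mathbb Z_3$ and $\gamma_\infty(G')=1$. All six twists have efficient RBMs. The four with nonzero $3$-primary part require fan-in $n^c$.
- If $G'$ is nilpotent, every twist has an efficient RBM. This covers all groups of order at most $24$ except $S_4$.
- For $G=S_4$, the subgroup $\gamma_\infty(G')$ is the Klein four-group. Let $\omega\in H^3(S_4,U(1))=H^4(S_4,\mathbb Z)$ be the second Chern class of the standard representation. It restricts to $x^2+xy+y^2\neq0$, where $x,y$ generate the degree-two cohomology. This twist is exponentially hard.
- For $G=A_5$, the untwisted model is a short-range RBM, while all $29$ nontrivial twists are exponentially hard.

*String-net phases.—* For string-net models [18] beyond gauge theories, there is an obstruction that survives every local change of basis. Let $\mathbb K$ be the field generated by all roots of unity and all $e^x$ with $x\in\mathbb Q(i)$. Up to normalization, it contains the amplitudes of all hypergraph and XS-stabilizer states. It also contains the amplitudes of any Boltzmann machine, restricted or deep, whose parameters are sums of floating-point numbers and logarithms of cyclotomic numbers.

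**Theorem 3.** *Let $\Psi$ be obtained from a unitary string-net ground state on the sphere, together with product ancillas, by a local circuit whose range is small compared with the lattice. If $\Psi$ is proportional to a vector with entries in $\mathbb K$, then the anyon dimensions satisfy $\sum_a d_a^2\in\mathbb Z$.*

For the doubled Fibonacci model, $\sum_ad_a^2=(15+5\sqrt5)/2$. No such machine, of any size, therefore represents a state in that phase exactly. The proof is in Appendix D.

*Discussions.—* We have classified twisted quantum double states by the range, fan-in and size of their RBMs. The cost is not determined by whether the anyons are abelian. Every untwisted double is a short-range RBM, and it is the twist that creates the difficulty.

Three limitations should be noted. The exponential bound assumes discrete couplings, and it remains open for neurons that have both large fan-in and arbitrary couplings. Theorems 1 and 2 concern the standard wave function (2), and we have not shown that their lower bounds survive arbitrary local circuits. Theorem 3 does survive such circuits, but it is an arithmetic statement and excludes neither approximations nor arbitrary real parameters.

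## Appendix A: Derivation details of the RBM representations

*The phase.* Tuples of elements of $G$ span an acyclic chain complex, which is a free resolution of $\mathbb Z$ over any subgroup of $G$. Let $[\Lambda]=\sum_\Delta s_\Delta(x,y,z)$ be the fundamental cycle. Since $\omega$ is a cocycle,

$$
F(g)=\omega(t)\quad\text{for any 3-chain $t$ with }\ \partial t=h_*[\Lambda]. \tag{A1}
$$

Consider a gauge transformation $h_x\mapsto h_xa_x$. The prism between the old and new potentials shows that $F$ changes by one term per face. Each term depends only on the labels and the $a_x$ of its face, and it vanishes if these $a_x$ all equal $1$.

*Splitting by primes.* Write $\omega=\sum_p\omega_p$ and $F=\sum_pF_p$ for the $p$-primary decompositions. Let $O^p(H)$ be the smallest normal subgroup of $H$ whose quotient is a $p$-group. It is characteristic, and $O^p(O^p(H))=O^p(H)$.

A nilpotent group is the product of its Sylow subgroups, so $O^p(H)$ contains $\gamma_\infty(H)$ with index prime to $p$. Restriction to a subgroup of such index is injective on $p$-primary cohomology [19]. Hence

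$$
\omega|_{\gamma_\infty(H)}=0\iff\omega_p|_{O^p(H)}=0\ \text{ for all }p. \tag{A2}
$$

*Products in a $p$-group.* For a finite $p$-group $P$, the augmentation ideal of $(\mathbb Z/p^e)[P]$ is nilpotent. That is, there is a $D$ such that every product of $D$ elements $q-1$ vanishes. Expanding $q_i=1+(q_i-1)$ gives

$$
q_1\cdots q_\ell=\sum_{j<D}\ \sum_{i_1<\dots<i_j}(q_{i_1}-1)\cdots(q_{i_j}-1). \tag{A3}
$$

A function $f$ from $P$ to an abelian group annihilated by $p^e$ extends linearly to this ring. Thus $f(q_1\cdots q_\ell)$ is a sum of functions of fewer than $D$ letters. For $P$ cyclic of order $p^a$ we may take $D=ep^a$, since $(q-1)^{p^a}$ is divisible by $p$.

*Neurons.* Fix a multiple $M_0>3|G|$ of $|G|$, and put $\zeta=e^{2\pi i/M_0}$. Let $L(\mathbf v)$ be an affine form with integer coefficients. Any function of $L \bmod M_0$ that is not identically zero is a polynomial of degree less than $M_0$ in $y=\zeta^{L}$. It therefore factors as $Cy^t\prod_j(1+e^{b_j}y)$, which has the form (1).

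This has two uses. First, let $L$ be the Hamming distance from a forbidden pattern on at most $3|G|$ bits. The indicator of $L\ne0$ removes that pattern. In this way $O(n)$ neurons of bounded fan-in impose the unary and flatness constraints.

Second, any function $\varphi:(\mathbb Z/M_0)^r\to\mathbb R$ is a sum of $M_0^r$ Fourier modes, and each mode depends on one linear combination of the arguments. So $e^{2\pi i\varphi(L_1,\dots,L_r)}$ needs at most $M_0^{r+1}$ neurons. For linear forms $L_i$, their biases depend only on $\varphi$. In the unary representation, an edge label is determined by one such form. The image of a potential in the abelian group $G/G'$ is determined by boundedly many.

**Proof of Theorems 1(a) and 2(a).** Let $H=G$ or $H=G'$, respectively. Fix $p$ and put $N=O^p(H)$, which is normal in $G$. By (A2), $\omega_p=\delta\beta$ for an $N$-invariant function $\beta$ on $G^3$, with values annihilated by some $p^e$. By (A1),

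$$
F_p(g)=\sum_\Delta s_\Delta\,\beta(h_x,h_y,h_z).
$$

Each term depends only on $g_{xy}$, $g_{yz}$ and the coset $Nh_x$. Set $h=1$ at a root vertex and choose a path from the root to $x$. Then $Nh_x=q_1\cdots q_\ell$, where $q_i\in G/N$ is the image of the $i$-th label on the path.

If $H=G$, then $G/N$ is a $p$-group. By (A3), $F_p$ is a sum of $\mathrm{poly}(n)$ functions of at most $D+1$ edges.

If $H=G'$, choose a section $\tau:G/G'\to G/N$ with $\tau(1)=1$. Let $u_i\in G/G'$ be the image of $q_1\cdots q_i$. Then

$$
Nh_x=r_1\cdots r_\ell\,\tau(u_\ell),\qquad r_i=\tau(u_{i-1})\,q_i\,\tau(u_i)^{-1}.
$$

The $r_i$ lie in the $p$-group $G'/N$. Applying (A3) to them writes $F_p$ as a sum of $\mathrm{poly}(n)$ functions, each of boundedly many edge labels and elements $u_i$.

In both cases the functions come from a list that is independent of $n$. Each is realized by boundedly many of the neurons above, and these have bounded fan-in if $H=G$. The exponentiated biases and $\zeta$ lie in a fixed finitely generated field. Such a field contains a finite number $M$ of roots of unity, and the machine is $M$-discrete. ∎

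## Appendix B: Derivation details of the fan-in bound

Fix a prime $p$. Let $R$ be the ring of rationals with denominator prime to $p$. Let $A_0=\mathbb Q/R$, the $p$-primary part of $\mathbb Q/\mathbb Z$.

Given a triangulated sphere $K$, a finite group $N$ and a 3-cocycle $\alpha$ with values in an abelian group $A$, define $F_K$ as in Eq. (2). Let $\mathcal J_k(K)$ consist of all sums of $A$-valued functions of flat $N$-configurations in which each summand depends on at most $k$ faces.

**Proposition.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $O^p(N)=N$, that $A$ is a finite direct sum of copies of $A_0$, and that $\alpha\ne0$ in $H^3(N,A)$. Then $F_\Lambda\notin\mathcal J_k(\Lambda)$ for $k\le n^{c_0}$ and large $n$.*

We need three lemmas. Call a function on $N^{d+1}$ *split* if it is a sum of functions that each omit one argument. Call it *invariantly split* if these can be chosen invariant under simultaneous left multiplication.

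**Lemma 1.** *For $d\geq1$, the invariant split $A$-valued functions on $N^{d+1}$, modulo the invariantly split ones, form the group $H^d(N,A)$. An invariant cocycle is split and represents its own class.*

*Proof.* Let $X$ be the join of $d+1$ copies of the set $N$. It is a $d$-dimensional, $(d-1)$-connected complex on which $N$ acts freely. Its $d$-cochains are the functions on $N^{d+1}$, and its $d$-coboundaries are the split functions. Equivalently, the split functions are those that vanish on $d$-cycles.

Complete the chain complex of $X$ to a free resolution of $\mathbb Z$. The invariant split functions are then its $d$-cocycles, and the invariantly split functions are its $d$-coboundaries. Forgetting which copy of $N$ each vertex belongs to gives an equivariant chain map to the complex of tuples. This proves the last statement. ∎

**Lemma 2.** *Let $K$ and $K'$ triangulate the sphere, and suppose that every barycentric coordinate of $K$ varies by less than $1/3$ on every face of $K'$. Let $\pi$ send each vertex of $K'$ to a vertex of $K$ whose coordinate there is largest. Then $\pi$ is simplicial, and*

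$$
F_{K'}(\pi^*g)-F_K(g)\in\mathcal J_1(K).
$$

*Moreover, $\pi$ maps any set of vertices on which all coordinates vary by less than $1/3$ into a single face.*

*Proof.* The largest coordinate at a point is at least $1/3$. Suppose that all coordinates vary by less than $1/3$ on a set $Y$. For each vertex $y\in Y$, the coordinate of $\pi(y)$ is then positive throughout $Y$. This proves the last claim, and it shows that $\pi$ is a simplicial approximation to the identity.

Consequently $\pi_*[K']-[K]=\partial t$, where $t$ is a combination of 4-tuples of vertices, each lying in one face of $K$. By (A1) the difference of the phases is $\alpha(h_*t)$. This lies in $\mathcal J_1(K)$ because $\alpha$ is invariant. ∎

We now define a subdivision $K^\sharp$ of $K$. Cut every edge into three, so that each face has nine boundary vertices $x_0,\dots,x_8$. Add the barycenter $u$ of the face, and add the midpoint $y_i$ of each segment $ux_i$. The new faces are the 18 *outer* triangles $(x_i,x_{i+1},y_{i+1})$ and $(x_i,y_i,y_{i+1})$, and the nine *central* triangles $\sigma_i=(u,y_i,y_{i+1})$.

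A *signed distribution* on a finite set is an $R$-valued function with sum $1$. Marginals and expectations are defined as usual, and independence means that weights multiply.

**Lemma 3.** *Suppose that $H^1(N,A_0)=H^2(N,A_0)=0$. For each flat $g$ on $K$ there is a signed distribution $\mu_g$ on flat configurations of $K^\sharp$ with two properties.*

*(i) It is generated in two stages. Each edge $e$ of $K$ independently receives three labels with product $g_e$, by a rule depending only on $g_e$. Each face is then filled independently, by a rule depending only on its nine boundary labels.*

*(ii) Its marginal on every single face of $K^\sharp$ is the point mass at the trivial labels.*

*Proof.* We use the following duality. An element of an $R$-module lies in a given submodule if every homomorphism to $A_0$ that kills the submodule also kills the element. In this proof, the name of a vertex also denotes its potential.

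*Edges.* Fix $x_0=1$ and $x_3=g_e$. We want weights on the pairs $(x_1,x_2)$ such that each of the three labels $x_{i-1}^{-1}x_i$ has marginal $\delta_1$. By duality, we must consider invariant functions satisfying

$$
\psi_1(x_0,x_1)+\psi_2(x_1,x_2)+\psi_3(x_2,x_3)=0\quad\text{for all }x_1,x_2,
$$

and show that $\sum_i\psi_i(1,1)=0$. The equation makes $\psi_2$ split. By Lemma 1 it is invariantly split, hence constant. Then $\psi_1$ and $\psi_3$ are constant too, and the claim follows.

*Faces, first attempt.* Choose the boundary labels $w$ of a face by the edge rule, and fill the face with $y_i=x_i$ and $u=x_0$. Each outer triangle sees only one boundary label, so its marginal is already trivial.

Let $d_i$ be the marginal on $\sigma_i$ minus the point mass at the trivial labels. Then $d_i$ has total weight zero, and its marginal on the edge $y_iy_{i+1}$ is zero. Also, $d_i$ and $d_{i-1}$ have the same marginal on the edge $uy_i$.

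*Faces, correction.* We claim that for each fixed $w$ there are weights $\rho_w$ on the fillings $(u,y_0,\dots,y_8)$ with marginal $d_i$ on each $\sigma_i$ and marginal zero on each outer triangle. By duality, we must consider invariant functions $\varphi_\sigma$, one for each of the 27 triangles, whose sum vanishes on all fillings of $w$. We must show that $\sum_i\varphi_{\sigma_i}(d_i)=0$, where $\varphi_{\sigma_i}$ is extended linearly.

Only $\sigma_i$ involves all three variables $u,y_i,y_{i+1}$. Freezing the other variables shows that $\varphi_{\sigma_i}$ is split. Since $H^2(N,A_0)=0$, Lemma 1 gives invariant functions with

$$
\varphi_{\sigma_i}=a_i(u,y_i)+b_i(u,y_{i+1})+c_i(y_i,y_{i+1}).
$$

After this substitution, only $a_i+b_{i-1}$ involves both $u$ and $y_i$. It is therefore split, and it is constant because $H^1(N,A_0)=0$. The three properties of the $d_i$ now give $\sum_i\varphi_{\sigma_i}(d_i)=0$, which proves the claim.

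The filling rule for $w$ is the point mass at the first attempt, minus $\rho_w$. Its total weight is $1$. After averaging over $w$, the marginal on each of the 27 triangles is trivial. ∎

**Proof of the Proposition.**

*Step 1: removing $H^2$.* Since $O^p(N)=N$, we have $H_1(N,R)=0$. Put $Z=H_2(N,R)$, a finite $p$-group. Let $\widetilde N$ be the central extension of $N$ by $Z$ classified by the identity in $H^2(N,Z)=\mathrm{Hom}(Z,Z)$.

There is a fibration $B\widetilde N\to BN\to Y$, where $Y$ is the Eilenberg–Mac Lane space with $\pi_2=Z$. We use homology with coefficients in $R$. The map $H_2(N)\to H_2(Y)$ is an isomorphism, and $H_3(Y)=0$ [20]. The Serre exact sequence

$$
H_2(N)\to H_2(Y)\to H_1(\widetilde N)\to H_1(N)
$$

gives $H_1(\widetilde N)=0$. The sequence therefore extends to

$$
H_3(\widetilde N)\to H_3(N)\to H_3(Y)\to H_2(\widetilde N)\to H_2(N)\to H_2(Y).
$$

Hence $H_2(\widetilde N)=0$, and $H_3(\widetilde N)\to H_3(N)$ is onto.

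Since $A_0$ and $A$ are divisible, cohomology with these coefficients is dual to homology. So $\widetilde N$ satisfies the hypothesis of Lemma 3, and $\alpha$ pulls back to a nonzero class. A decomposition in $\mathcal J_k$ also pulls back. We may therefore replace $N$ by $\widetilde N$.

*Step 2: averaging the phase.* For a function $f$ on the flat configurations of $K^\sharp$, let $\mathbb Ef(g)$ be its expectation under $\mu_g$. We claim that

$$
\mathbb EF_{K^\sharp}-F_K\in\mathcal J_1(K). \tag{B1}
$$

For each edge of $K$, the fine path minus the coarse edge bounds a 2-chain of tuples of vertices on that edge. For each face $\Delta$, take the fine disc, subtract the coarse face, and subtract the three oriented edge chains. The result is a cycle, so it equals $\partial t_\Delta$ for a chain $t_\Delta$ of tuples of vertices in $\Delta$.

The edge chains cancel in the sum over faces. By (A1), $F_{K^\sharp}-F_K=\sum_\Delta\alpha(h_*t_\Delta)$. By Lemma 3(i), the expectation of each term depends only on the coarse labels of $\Delta$. This proves (B1).

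*Step 3: averaging a function of $k$ faces.* Let $f$ depend on $k$ faces of $K^\sharp$, lying in the coarse faces $\Delta_1,\dots,\Delta_k$. Join two indices $i\ne j$ if $\Delta_i$ and $\Delta_j$ coincide or share an edge.

If $i$ is isolated, the labels in $\Delta_i$ are independent of those in the other $\Delta_j$, by Lemma 3(i). By Lemma 3(ii), the $i$-th argument of $f$ can then be replaced by the trivial labels. So $\mathbb Ef$ depends only on the $\Delta_i$ that are not isolated.

Two-color a spanning forest of the non-isolated indices, and keep the smaller color class. It has at most $k/2$ elements, and every non-isolated index is equal or adjacent to one of them. Thus $\mathbb Ef$ depends on at most $k/2$ *patches*, where a patch is a face together with its three neighbors.

*Step 4: iteration.* Let $K_0$ be the boundary of a tetrahedron. Let $K_t'$ be obtained by cutting each face of $K_t$ into 49 equal triangles, and set $K_{t+1}=(K_t')^\sharp$.

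Any two vertices of a patch of $K_t'$ are at most two edges apart. The barycentric coordinates of $K_t$ therefore vary by at most $2/7$ on a patch. By Lemma 2, the map $K_t'\to K_t$ sends each patch into one face. Combining this with Steps 2 and 3,

$$
F_{K_{t+1}}\in\mathcal J_k(K_{t+1})\ \Longrightarrow\ F_{K_t}\in\mathcal J_{\max(1,\lfloor k/2\rfloor)}(K_t).
$$

On the tetrahedron, $F_{K_0}=\pm\alpha(h_0,h_1,h_2,h_3)$. By Lemma 1 this is not in $\mathcal J_1(K_0)$. By induction,

$$
F_{K_t}\notin\mathcal J_k(K_t)\qquad\text{for }k<2^{t+1}. \tag{B2}
$$

*Step 5: the physical lattice.* Identify $K_0$ with the unit sphere by radial projection. Every round subdivides all faces by the same linear pattern. The barycentric coordinates of $K_t$ are therefore $C^{t+1}$-Lipschitz, for an absolute constant $C>1$.

Lemma 2 applies to $\Lambda\to K_t$ as long as $C^{t+1}$ is below a small multiple of $\sqrt n$. It shows that $F_\Lambda\in\mathcal J_k(\Lambda)$ implies $F_{K_t}\in\mathcal J_k(K_t)$. Taking $t$ as large as possible in (B2) proves the Proposition for any $c_0<\ln2/(2\ln C)$. ∎

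**Proof of Theorem 1(b).** By (A2), there is a prime $p$ such that $\omega_p$ is nonzero on $N=O^p(G)$. Since $A_0$ is divisible, the $p$-primary projection of the roots of unity extends to a homomorphism $\lambda:\mathbb C^\times\to A_0$.

No factor of an exact RBM vanishes on a flat configuration, so we may apply $\lambda$ to Eq. (1). If the fan-in is at most $k$, this writes $F_p$ as a sum of functions of at most $k$ edges. Restricting the labels to $N$ and applying the Proposition gives $k>n^{c_0}$.

For the fidelity bound, fix $t$ with $2^{t+1}>k$, and use labels in $\widetilde N$. There is an integer-valued function $z$ on the flat configurations of $K_t$ whose marginals on any $k$ faces vanish, and for which $\sum_gz(g)F_p(g)\ne0$. Indeed, otherwise $F_p$ would factor through these marginals. By divisibility of $A_0$ it would then lie in $\mathcal J_k(K_t)$, contradicting (B2).

Map the labels of $g$ to $G$, pull back to $\Lambda$, and apply a gauge transformation $a$. Call the result $g^a$. For any RBM $\Phi$ of fan-in at most $k$ that is nonzero at the points $g^a$ with $z(g)\neq0$,

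$$
\prod_g\Phi(g^a)^{z(g)}=1,\qquad\prod_g\Psi_\omega(g^a)^{z(g)}=\kappa\ne1.
$$

The number $\kappa$ is independent of $a$ and $n$, because the pullback and the gauge transformation change $F$ only by one-face terms.

If the fidelity exceeds $1-\varepsilon$, rescale $\Phi$ so that $|\Phi/\Psi_\omega-1|^2$ has mean less than $\varepsilon$ on flat configurations. For uniformly random $a$, each $g^a$ is uniformly distributed. Hence some $a$ satisfies $|\Phi/\Psi_\omega-1|^2\le\varepsilon\,|\mathrm{supp}\,z|$ at all of these points. For small enough $\varepsilon$, depending only on $z$ and $\kappa$, this contradicts the two products. ∎

*The short-range case.* If $\omega=\delta\beta$ with $\beta$ invariant under $G$, then $F$ is a sum of one-face terms, and Appendix A gives a short-range RBM. Conversely, the map $\Lambda\to K_0$ of Lemma 2 sends every set of diameter below an absolute constant into one face. If all neurons have range below that constant, taking phases in Eq. (1) gives $F_{K_0}\in\mathcal J_1(K_0)$, with $N=G$ and $A=\mathbb R/\mathbb Z$. Lemma 1 then shows that the class of $\omega$ is zero.

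## Appendix C: Derivation details of the size bound

We prove Theorem 2(b). By (A2), choose $p$ such that $\omega_p$ is nonzero on $N=O^p(G')$. Suppose an exact RBM consists of $m\geq1$ neurons forming an $M$-discrete machine, together with any number of neurons of fan-in at most $k$. Implicit constants below depend only on $G$ and the vertex degree.

*Step 1: expansion in characters.* Write $M=p^aM'$ with $p\nmid M'$. The nonzero values of the $m$ discrete factors, together with $e^{2\pi i/M}$, generate a finitely generated subgroup of $\mathbb C^\times$. By discreteness, it is the product of the $M$-th roots of unity and a free abelian group. Choose the homomorphism $\lambda$ of Appendix B to vanish on the free part. Then $\lambda(1+e^{\theta_j})$ is annihilated by $p^a$.

Let $\mathcal O=R[e^{2\pi i/M'}]$ and $A=A_0\otimes_R\mathcal O$. This is a finite direct sum of copies of $A_0$, with $A_0\otimes1$ as a summand. The number $M'$ is invertible in $\mathcal O$. So is $\eta-1$ for every $M'$-th root of unity $\eta\ne1$, because it divides $M'$.

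Call a function $\xi(g)=\prod_e\xi_e(g_e)$ a *character* if all the $\xi_e$ take values in the $M'$-th roots of unity. We do not assume that the $\xi_e$ are homomorphisms.

For a discrete neuron, $e^{\theta_j}=e^{b_j}\chi'\chi''$. Here $\chi'$ is a character, and $\chi''$ is a product over edges of $p^a$-th roots of unity. Fourier expand $\lambda(1+e^{\theta_j})$ in $\chi'$. Expand each coefficient, which is a function of $\chi''$, by (A3) with $D\le M^2$. On flat configurations this gives

$$
F_p=P_0+\sum_{\xi\in\Xi}\xi P_\xi,\qquad|\Xi|\le mM. \tag{C1}
$$

Here $\Xi$ is a set of characters. Each $P_\xi$ is a sum of $A$-valued functions of at most $M^2$ edges, and $P_0$ is a sum of functions of at most $k$ edges.

*Step 2: sensitive vertices.* Call a vertex $x$ *sensitive* for $\xi$ if changing $h_x$ alone can change $\xi$. Suppose that $x$ is not sensitive, and orient its edges outward. Then

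$$
\prod_{y\sim x}\frac{\xi_{xy}(bq_y)}{\xi_{xy}(q_y)}=1\qquad\text{for all }b,\,q_y\in G.
$$

The $q_y$ vary independently, so each ratio is independent of its $q_y$. Thus $\xi_{xy}/\xi_{xy}(1)$ is a homomorphism, and $\xi_{xy}$ is constant on $G'$. On configurations with labels in $N$, the character therefore depends only on edges whose endpoints are both sensitive.

*Step 3: tests.* A *test* at $x$ is specified by labels $(q_y)_{y\sim x}$, an element $b\in G$ and an $M'$-th root of unity $\eta\ne1$. Given a flat $g$, change the potentials of the neighbors of $x$ so that $g_{xy}=q_y$, and call the result $g^{(1)}$. Then replace $h_x$ by $h_xb$, and call the result $g^{(2)}$. Define

$$
T_xf(g)=\frac{\eta f(g^{(1)})-f(g^{(2)})}{\eta-1}.
$$

This operator fixes constants. It reads and changes only the set $E_x$ of edges that touch $x$ or one of its neighbors. Tests at distance at least four have disjoint sets $E_x$, so they commute.

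The ratio $\xi(g^{(2)})/\xi(g^{(1)})$ depends only on $(q_y)$ and $b$. If $x$ is sensitive, some choice makes this ratio different from $1$. Taking $\eta$ equal to it gives $T_x\xi=0$.

Mark each vertex independently with probability $1/2$. Place a uniformly random test at each marked vertex that has no other marked vertex within distance three. (If $M'=1$, no vertex is sensitive and we place no tests.)

A sensitive vertex carries a test annihilating $\xi$ with probability $\Omega(1/M)$. These events are independent for vertices at mutual distance at least seven, and any set of vertices contains a constant fraction that are so separated. Put

$$
s=C_1M\left(M^2+\ln(mM)\right)
$$

with $C_1$ a large constant. By the Chernoff and union bounds, we can fix the tests so that every $\xi\in\Xi$ with more than $s$ sensitive vertices is annihilated by more than $M^2$ of them. Let $T$ be the product of all the tests.

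*Step 4: applying the tests to (C1).* Consider a term $\xi J$, where $J$ depends on at most $M^2$ edges.

Suppose that $\xi$ has more than $s$ sensitive vertices. Then some annihilating test has $E_x$ disjoint from the edges of $J$. Hence $T(\xi J)=0$.

Suppose instead that $\xi$ has at most $s$ sensitive vertices. A test fixes $\xi J$ unless it changes the potential of a sensitive vertex or touches an edge of $J$. At most $s+M^2$ tests do so. Therefore $T(\xi J)$ is a function of $O(s)$ edges, multiplied by the factors $\xi_e$ of the remaining edges. By Step 2, its restriction to labels in $N$ depends on $O(s)$ edges.

The operator $T$ maps a function of $r$ edges to a function of $O(r)$ edges. So $TP_0$ is a sum of functions of $O(k)$ edges.

Finally, each $T_xF_p-F_p$ depends on $O(1)$ edges, by the remark after (A1). Telescoping over the tests shows that $TF_p-F_p$ is a sum of functions of $O(1)$ edges.

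Altogether, the restriction of $F_p$ to labels in $N$ lies in $\mathcal J_{O(k+s)}(\Lambda)$. The Proposition gives

$$
k+M^3+M\ln(mM)=\Omega(n^{c_0}).
$$

Take $c=c_0/4$. If $k,M\le n^c$, then $\ln m\ge n^c$ for large $n$. ∎

## Appendix D: Derivation details for string-net phases

We prove Theorem 3. Let $U$ be the circuit and $r$ its range, and leave the ancillas implicit. Choose four well-separated discs. Let $\mathcal W$ be the space of states that satisfy all terms of the string-net Hamiltonian outside these discs.

Choose an annulus $B_1$ around discs 1 and 2, and an annulus $B_2$ around discs 2 and 3. Their widths, and their distances from the discs, are large compared with $r$. We use three standard properties of string-net models [18,21,22].

1. There is an orthogonal projector $Q_i$, supported near the central circle of $B_i$, that fixes the ground state. It acts on $\mathcal W$ as the projector onto trivial enclosed anyon charge.
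2. A state in $\mathcal W$ that is fixed by $Q_i$ has the same reduced density matrix as the ground state on the $r$-neighborhood of $B_i$.
3. Let $\Phi_a\in\mathcal W$ contain the anyons $a,\bar a,a,\bar a$, with the first two fusing to the vacuum. Then $Q_1Q_2\Phi_a=d_a^{-2}\Phi_a$.

Let $\Pi_i$ project onto the support of the reduced density matrix of $\Psi$ on $B_i$. We claim that $\Pi_iU\Phi=UQ_i\Phi$ for all $\Phi\in\mathcal W$.

If $Q_i\Phi=\Phi$, property 2 shows that $U\Phi$ and $\Psi$ have the same reduced state on $B_i$. Hence $\Pi_iU\Phi=U\Phi$. For the complementary case, the projector $UQ_iU^\dagger$ is supported in $B_i$ and fixes $\Psi$, so $\Pi_i\le UQ_iU^\dagger$. Hence $Q_i\Phi=0$ implies $\Pi_iU\Phi=0$. This proves the claim. By property 3, $d_a^{-2}$ is an eigenvalue of $\Pi_1\Pi_2$.

After rescaling, the amplitudes of $\Psi$ lie in $\mathbb Q^{\rm ab}(e^{1/q},e^{i/q})$ for some integer $q$, where $\mathbb Q^{\rm ab}$ is the field generated by the roots of unity. This field is closed under complex conjugation. It therefore contains the entries of $\Pi_i$, because the projector onto the span of the independent columns of a matrix $V$ is $V(V^\dagger V)^{-1}V^\dagger$.

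By the Lindemann–Weierstrass theorem, $e^{1/q}$ and $e^{i/q}$ are algebraically independent. Any automorphism $\sigma$ of $\mathbb Q^{\rm ab}$ thus extends by fixing both. This extension commutes with complex conjugation, so $\sigma(\Pi_1)$ and $\sigma(\Pi_2)$ are again orthogonal projectors. The eigenvalues of their product lie in $[0,1]$.

The entries of the modular matrix $S$ lie in $\mathbb Q^{\rm ab}$. For each $\sigma$ there is a permutation $\hat\sigma$ of the anyons with $\sigma(S_{ab})=\pm S_{\hat\sigma(a)b}$ [23]. Writing $0$ for the vacuum, we have $d_a=S_{a0}/S_{00}$. The eigenvalue bound becomes

$$
1\ \ge\ \sigma(d_a^{-2})=\frac{d_{\hat\sigma(0)}^2}{d_{\hat\sigma(a)}^2}\qquad\text{for all }a.
$$

Choose $a$ with $\hat\sigma(a)=0$. Since all dimensions are at least $1$, we get $d_{\hat\sigma(0)}=1$, and therefore $\sigma(S_{00}^2)=S_{00}^2$. This holds for every $\sigma$. The algebraic integer $S_{00}^{-2}=\sum_ad_a^2$ is thus rational, and so it is an integer. ∎
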